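# By How Much Does Bayes Beat Cross Validation? Exact Risk Gaps for EM and Leave-One-Out Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is gained by tuning ridge regression with the Bayesian expectation maximization (EM) procedure of Tew, Boley and Schmidt instead of leave-one-out cross-validation (LOOCV). Under the Bayesian model, with independent isotropic covariates and $p/n$ constant, the regret of LOOCV is asymptotically $1+\mathrm{df}^2/(np)$ times that of EM. This factor is below two, and EM is locally minimax. For general designs of bounded norm, the factor is large exactly when the row norms vary much more than the rows overlap. Sparsity alone does not make it large: it is of order $p/n$ for wide sparse Bernoulli designs, but below two for equally sparse balanced ones. We then drop the prior and compute the difference in prediction risk, which is of order $1/n$, for arbitrary fixed coefficients. For i.i.d. symmetric covariates, EM wins at all aspect ratios and signal strengths if and only if the excess kurtosis of the signal is at most $2/3$. Thus EM always wins for standard Gaussian covariates, while LOOCV wins when both covariates and coefficients are sufficiently sparse.

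## 1 Introduction

Given a design $X\in\mathbb R^{n\times p}$ and responses $y\in\mathbb R^n$, ridge regression returns
$$\hat\beta=(X^TX+\lambda I)^{-1}X^Ty.\tag{1}$$
The penalty is commonly selected by LOOCV. Tew, Boley and Schmidt [1] proposed to select it by EM in a Bayesian model with a half-Cauchy prior on $\tau=\lambda^{-1/2}$. In their experiments the two methods are usually close, but EM is clearly better for sparse covariates. They attribute this to each coefficient being informed by few observations.

This raises a quantitative question: *by how much does Bayes beat cross validation, and which property of the design decides it?* Consistency results cannot answer it, because in the standard settings both methods approach the optimal risk.

In this work we compute the next term of the risk. Table 1 gives the answer under the Bayesian model. For fixed coefficients and Gaussian covariates, the advantage of EM is the same in every direction of $\beta$. For sparse covariates it can change sign, and we locate the change exactly (Thm. 5.1).

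**Table 1.** Limiting ratio of LOOCV regret to EM regret. Here $\mathrm{df}$ is the trace of the optimally tuned hat matrix.

| Design | Ratio |
|---|---|
| Independent isotropic covariates | $1+\mathrm{df}^2/(np)<2$ |
| Covariance with condition number at most $r$, worst case | $\max\{2,(1+r)^2/(4r)\}$ |
| Sparse, balanced, few short cycles | at most $1+\mathrm{df}^2/(np)$ |
| Sparse Bernoulli, $n\le p$ | of order $p/n$ |

Section 2 reviews earlier comparisons and defines the estimators. We then treat general designs (Sec. 3), dense and sparse designs (Sec. 4), and fixed coefficients (Sec. 5). Proofs are in the appendices.

## 2 Cross Validation and Bayesian Ridge Regression

When $p$ is proportional to $n$, LOOCV and generalized cross-validation (GCV) [2] tune ridge regression consistently [3, 4]. Dicker and Erdogdu [5] showed that marginal likelihood remains consistent and asymptotically normal for fixed coefficients and isotropic Gaussian covariates. More recently, Stark and Dörnemann [6] bounded the excess risk of GCV by $O_P(n^{-1/2})$. Pintelas [7] found the exact variance of the cross-validation score at a fixed penalty, including a design-kurtosis term. These results do not rank the tuned estimators.

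The closest comparisons concern smoothing splines, beginning with Wahba [8]. Under the Bayesian model, Stein [9] proved that the GCV estimate has twice the variance of the likelihood estimate for linear splines. Kou [10] proved a factor $10/3$ for cubic splines; see also Efron [11]. Bachoc [12] gave trace formulas for the asymptotic variances of likelihood and LOOCV estimates for Gaussian processes, and evaluated them numerically on irregular grids. Ju, Wahlberg and Hjalmarsson [13] computed second-order risks for fixed $p$.

The expansion in Theorem 3.1 is a calculation of the kind in [9, 12], with control of moments. Our main contributions are the design criterion, closed forms and kurtosis threshold in Theorems 3.2–5.1, which to our knowledge are new.

**The two rules.** Fix a reference value $\tau_0^2$, write $1/\lambda=\tau^2=\tau_0^2e^s$, and denote (1) by $\hat\beta_s$. Put
$$Z=\tau_0X,\quad K=ZZ^T,\quad G_s=(I+e^sK)^{-1},\quad D_s=\operatorname{diag}(G_s),\quad m_s=\operatorname{tr}G_s/n.$$
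The hat matrix is $I-G_s$. We omit the subscript at $s=0$ and set $\mathrm{df}=n-\operatorname{tr}G$. The LOOCV score satisfies
$$nR^{\rm CV}(s)=y^TG_sD_s^{-2}G_sy,\tag{2}$$
and the fixed points of the EM algorithm of [1] satisfy (see Appendix A)
$$(n+2)\,y^TG_s^2y=\Big(\operatorname{tr}G_s+\frac{1-\tau^2}{1+\tau^2}\Big)y^TG_sy.\tag{3}$$

**Search window.** We restrict $s$ to a closed interval $S$ that contains a fixed neighbourhood of zero and has length $o(\log n)$. For example, $\lambda\in[n/\log n,\,n\log n]$ works throughout Theorems 4.1 and 5.1. Let $\hat s_{\rm CV}$ be any minimizer or stationary point of (2) in $S$. Let $\hat s_{\rm EM}$ be any solution of (3) in $S$, or any point of $S$ if there is none. The results hold for all measurable choices. We do not centre or rescale the data.

## 3 Regret under the Bayesian Model

Let $X$ be fixed and $y=X\beta+\varepsilon$, where $\beta\sim N(0,\sigma^2\tau_0^2I)$ and $\varepsilon\sim N(0,\sigma^2I)$ are independent. The posterior mean is $\hat\beta_0$, so an estimator $\tilde\beta$ has regret
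$$\operatorname{Reg}(\tilde\beta)=E\|\tilde\beta-\beta\|^2-E\|\hat\beta_0-\beta\|^2=E\|\tilde\beta-\hat\beta_0\|^2.$$
We measure the variation of the row norms and the overlap of the rows by
$$\Delta=\sum_i(K_{ii}-\operatorname{tr}K/n)^2,\qquad \Omega=\sum_{i\ne j}K_{ij}^2.$$
A sequence of designs is *regular* if $\|K\|\le n^{o(1)}$ and $\Omega\ge n^{1-o(1)}$, where $\|\cdot\|$ is the operator norm.

Define a symmetric matrix $N$ by
$$N_{ij}=G_{ij}(G_{ii}^{-2}+G_{jj}^{-2})\quad(i\ne j),\qquad N_{ii}=-2G_{ii}^{-3}\sum_{j\ne i}G_{ij}^2,\tag{4}$$
and set
$$A=G-mI,\qquad B=G^{1/2}NG^{1/2},\qquad J=\operatorname{tr}(KG^3),\qquad \varrho=\frac{\|A\|_F^2\|B\|_F^2}{(\operatorname{tr}AB)^2}\ge1.$$

**Theorem 3.1.** *For regular designs,*
$$\operatorname{Reg}({\rm EM})\sim\frac{2\sigma^2\tau_0^2J}{\|A\|_F^2},\qquad \operatorname{Reg}({\rm CV})\sim\varrho\operatorname{Reg}({\rm EM}).$$
*Moreover, let the two hyperparameters range within factors $\exp(\pm n^{-1/4})$ of $(\tau_0^2,\sigma^2)$. Then every estimator has worst-case regret at least $(1-o(1))\operatorname{Reg}({\rm EM})$.*

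The proof is in Appendix B. In this local minimax sense, $\varrho$ is the most that any method can gain over LOOCV. The next result (Appendix A) identifies its size.

**Theorem 3.2.** *For every design with $\Omega>0$, and $u=1+\|K\|$,*
$$u^{-10}\,(1+\Delta/\Omega)\le\varrho\le u^{11}\,(1+\Delta/\Omega).$$

Thus, for bounded $\|K\|$, the advantage of EM is unbounded if and only if $\Delta/\Omega$ is. The reason is that $\operatorname{Var}y_i=\sigma^2(1+K_{ii})$, so unequal row norms reveal $\tau_0^2$ through the sizes of individual responses. The likelihood uses this information, whereas LOOCV needs correlations between responses. When $\Omega=0$, the score (2) is constant, as in the multiple means example of [1].

## 4 Dense and Sparse Covariates

For random designs, the regrets in this section are conditional on $X$. Limits hold in probability, and regularity and inequalities hold with probability tending to one.

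### 4.1 Dense covariates

Let $X=X_0\Sigma^{1/2}$, where the entries of $X_0$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Let $p/n\to\gamma\in(0,\infty)$. Assume that $n\tau_0^2\Sigma$ has bounded norm and a limiting spectral law $H$ that is not concentrated at zero.

Write $\langle f\rangle=\gamma\int f\,dH$ and $a(t)=t/(t+\kappa)$, where $\kappa>0$ solves $\kappa(1-\langle a\rangle)=1$. Set
$$\delta=\langle a^2\rangle\in(0,1),\qquad \Lambda=\frac{\langle a^2\rangle\langle a^2(1-a)^2\rangle}{\langle a^2(1-a)\rangle^2}.$$

**Theorem 4.1.** *These designs are regular, and*
$$\varrho\to(1-\delta)\Lambda+2\delta.$$
*For $\Sigma=I$ this gives*
$$\varrho=1+\frac{\mathrm{df}^2}{np}+o_P(1).$$
*The supremum of the limit, over all $\gamma$ and all $H$ supported in an interval of the form $[t,rt]$, is $\max\{2,(1+r)^2/(4r)\}$.*

The proof is in Appendix C. In particular, the bound of two holds for all covariances with condition number at most $r$ exactly when $r\le3+2\sqrt2$.

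The quantity $\Lambda$ is the classical efficiency ratio. Formally inserting eigenvalues proportional to $j^{-2}$ or $j^{-4}$ gives the spline constants $2$ and $10/3$ of [9, 10]. High dimension pulls this ratio towards two, from either side.

### 4.2 Sparse covariates

View a binary design as a bipartite graph on its rows and columns. Call it *locally tree-like* if, for each fixed radius, only $o(n)$ rows have a cycle within that radius. Random biregular graphs have this property.

**Theorem 4.2.** *Fix $\tau_0>0$. The following designs are regular.*

1. *Let $X$ be binary and locally tree-like, with fixed numbers $c\ge1$ of ones per row and $b\ge2$ of ones per column. Then*
$$\varrho\to1+(b-1)(c-1)\rho^2\ \le\ 1+\lim\frac{\mathrm{df}^2}{np}\ <\ 2,$$
*where $\rho$ is the smallest positive root of $(1-(b-1)\rho)(1-(c-1)\rho)=\rho/\tau_0^2$.*
2. *Let the entries be i.i.d. Bernoulli$(c/p)$, with $c>0$ fixed and $n/p\to\alpha\in(0,1]$. Then $1/(C\alpha)\le\varrho\le C/\alpha$, where $C$ depends only on $c$ and $\tau_0$.*

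The proof is in Appendix D. In both cases each coefficient is informed by only a few observations. What distinguishes the Bernoulli design, the type used in Figure 1 of [1], is that its rows have unequal norms.

## 5 Fixed Coefficients

So far the model has favoured EM by construction. We now remove the prior and the Gaussian noise assumption, and assume the following.

- The entries of $X$ are i.i.d. from a fixed symmetric sub-Gaussian law with variance one and excess kurtosis $k_4$, and $p/n\to\gamma\in(0,\infty)$.
- The noise is independent of $X$ and i.i.d. from a fixed law with mean zero, variance $\sigma^2$ and all moments finite.
- The coefficients are deterministic, with $\|\beta\|^2/\sigma^2\to\theta\in(0,\infty)$.
- The excess kurtosis $k_4\|\beta\|_4^4/\|\beta\|_2^4$ of the signal $x^T\beta$ converges to $\mathcal K$.

Take $\tau_0^2=\|\beta\|^2/(p\sigma^2)$. The limits $\phi$ of $\mathrm{df}/n$ and $\psi$ of $\mathrm{df}/p$ are the solution in $(0,1)^2$ of
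$$\phi=\gamma\psi,\qquad \phi=\theta(1-\phi)(1-\psi),$$
and $\delta=\phi\psi$. Let Risk denote the expected squared prediction error at a new observation, averaged over the training sample.

**Theorem 5.1.** *Under these assumptions,*
$$n\big(\operatorname{Risk}({\rm CV})-\operatorname{Risk}({\rm EM})\big)\to\frac{\sigma^2\delta(1-\psi)}{(1-\phi)(1-\delta)^2}\Big[2-\mathcal K\,\psi(1-\delta)(2-2\delta+\psi)\Big].$$
*The limit is positive for all $\gamma$ and $\theta$ if and only if $\mathcal K\le2/3$.*

The proof is in Appendix E. The shape of the noise distribution does not enter. EM wins for Gaussian or random-sign covariates, however sparse $\beta$ is. It also wins for any of these covariate laws when $\|\beta\|_\infty/\|\beta\|_2\to0$.

For example, let $n=p$ and $\theta=2$. The Bayesian regret ratio is $5/4$, and the limit above is $\sigma^2(8/9-\mathcal K/3)$. Suppose that each covariate is $\pm10$ with total probability $1/100$ and zero otherwise, and that $\beta$ has a fixed number $k$ of equal nonzero entries. Then $\mathcal K=97/k$, and LOOCV asymptotically beats EM exactly when $k\le36$.

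## 6 Conclusion

Under its own model, EM is locally optimal, but it gains at most a factor of two in regret on well-conditioned dense designs. At bounded $\|K\|$, unbounded gains come from unequal row norms. Without the prior, sparse covariates can favour LOOCV.

These results are asymptotic, and they concern fixed points of EM within a window rather than the path of the iteration. Theorem 5.1 also relies on isotropy and symmetry. Removing the symmetry assumption, so as to cover centred Bernoulli covariates, remains open.

## A Estimating Equations and Proof of Theorem 3.2

Both tuning rules are invariant to the scale of $y$, so we take $\sigma=1$ in all appendices. A dot denotes $d/ds$. In particular, $\dot G_s=G_s^2-G_s$.

**EM.** Fixed points of EM are stationary points of the marginal posterior of $(\tau^2,\sigma^2)$. With the priors of [1], profiling out $\sigma^2$ leaves the criterion
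$$(n+2)\log y^TG_sy-\log\det G_s+\log\tau^2+2\log(1+\tau^2).$$
Differentiation gives (3). Equivalently, $y^TM_sy+\eta(s)=0$, where
$$M_s=M_s^{\rm EM}=G_s(G_s-m_sI),\qquad |\eta(s)|\le3\|y\|^2/n.$$

**LOOCV.** The derivative of (2) is $y^TM^{\rm CV}_sy$, where
$$M_s^{\rm CV}=G_sN_sG_s,\qquad N_s=(G_s-I)D_s^{-2}+D_s^{-2}(G_s-I)-2D_s^{-3}\dot D_s.$$
Since $\dot D_s=\operatorname{diag}(G_s^2-G_s)$, the entries of $N_s$ are given by (4) with $G_s$ in place of $G$. It follows that $\operatorname{tr}(N_sG_s)=0$.

Both rules therefore satisfy $\operatorname{tr}(M_sG_s^{-1})=0$. With $h(s)=\operatorname{tr}M_s$, this says
$$\operatorname{tr}(M_sK)=-e^{-s}h(s),\qquad \operatorname{tr}\big(M_s(I+K)\big)=(1-e^{-s})h(s).\tag{5}$$
Here $h_{\rm EM}(0)=\|A\|_F^2$ and $h_{\rm CV}(0)=\operatorname{tr}(NG^2)=\operatorname{tr}AB$.

**Proof of Theorem 3.2.** Let $k_i$ be column $i$ of $K$ without its diagonal entry, and let $K_{-i}$ omit row and column $i$. By (4),
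$$\operatorname{tr}AB=2\sum_i\Big(\frac{(G^3)_{ii}}{G_{ii}^2}-\frac{(G^2)_{ii}^2}{G_{ii}^3}\Big)=2\sum_ik_i^T(I+K_{-i})^{-3}k_i\in[2u^{-3}\Omega,\,2\Omega].\tag{6}$$
The second equality follows by differentiating the Schur identity
$$1/[(zI+K)^{-1}]_{ii}=z+K_{ii}-k_i^T(zI+K_{-i})^{-1}k_i$$
twice at $z=1$.

On $[0,\|K\|]$, the map $k\mapsto1/(1+k)$ has absolute slope in $[u^{-2},1]$. It therefore multiplies variances by a factor in $[u^{-4},1]$. Apply this to the spectral law of $K$, and to its spectral measure at the $i$th coordinate vector. With $v_i=\sum_{j\ne i}G_{ij}^2$, we get
$$u^{-4}(\Delta+\Omega)\le\|A\|_F^2\le\Delta+\Omega,\qquad u^{-4}\|k_i\|^2\le v_i\le\|k_i\|^2.\tag{7}$$

The off-diagonal entries contribute between $4\sum_iv_i$ and $4\sum_iG_{ii}^{-4}v_i$ to $\|N\|_F^2$. Since $v_i\le G_{ii}(1-G_{ii})$, the diagonal contributes at most $4\sum_i(G_{ii}^{-5}-G_{ii}^{-4})v_i$. Also $G_{ii}^{-1}\le1+K_{ii}$ and $u^{-1}\|N\|_F\le\|B\|_F\le\|N\|_F$. Hence
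$$4u^{-6}\Omega\le\|B\|_F^2\le4\sum_i(1+K_{ii})^5\|k_i\|^2\le4u^5\Omega.\tag{8}$$
Combining (6)–(8) proves the theorem. ∎

## B Proof of Theorem 3.1

Write $Y\prec a_n$, or $Y=O_\prec(a_n)$, if $\|Y\|_{L^q}\le n^\epsilon a_n$ for all fixed $q\ge1$, $\epsilon>0$ and all large $n$. Such bounds are uniform in indices and in deterministic $s\in S$. They are preserved by products and by maxima over polynomially many indices. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$.

We use the following standard inequality [14, Lemma B.26]. If $\omega$ has independent standardized entries with bounded moments of each order, and $T$ is deterministic, then
$$\|\omega^TT\omega-\operatorname{tr}T\|_{L^q}\le C_q\|T\|_F.\tag{9}$$

**Lemma B.1.** *Let $F,h,\eta$ be smooth random functions on $S$, and put $W=F-(1-e^{-s})h$. Suppose that $\min_Sh\ge n^{1-o(1)}$ on an overwhelming event, and that*
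$$W(0)\prec\sqrt n,\qquad \dot W(s)\prec\sqrt n,\qquad \sup_S|\ddot F|\prec n,\qquad \sup_S|\eta|\prec1.$$
*Set $U=-F(0)/h(0)$ on that event and $U=0$ elsewhere. Then, overwhelmingly, $F+\eta$ has the sign of $s$ wherever $|s|\ge n^{-1/4}$. Every $\hat s\in S$ that is overwhelmingly a zero of $F+\eta$ satisfies $\hat s\prec n^{-1/2}$ and $\hat s-U\prec n^{-1}$.*

*Proof.* We have $\sup_S|W|\le|W(0)|+\int_S|\dot W|\prec\sqrt n$. Since $|1-e^{-s}|\ge\min(|s|,1)/2$, the sign claim and $\hat s\prec n^{-1/2}$ follow. Next, $\dot F(0)=h(0)+O_\prec(\sqrt n)$, so Taylor's theorem gives $0=F(0)+h(0)\hat s+O_\prec(1)$. The exceptional event is negligible because $\hat s,U\prec1$. ∎

**The two regrets.** Take $F(s)=y^TM_sy$, where $y\sim N(0,I+K)$. The matrix $M_s$ and its first two derivatives have norm at most $n^{o(1)}$. Applying (6) and (7) to $e^sK$ gives $h(s)\ge n^{1-o(1)}$. By (5) and (9), the lemma applies to both rules. Its sign claim shows that, overwhelmingly, (3) has a root and the minimizers of (2) are interior. The linear terms have variances
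$$V_{\rm EM}=2/\|A\|_F^2,\qquad V_{\rm CV}=2\|B\|_F^2/(\operatorname{tr}AB)^2=\varrho V_{\rm EM}.$$

Put $\hat\xi_s=\hat\beta_s/\tau_0=e^sZ^TG_sy$ and $v=\partial_s\hat\xi_s|_{s=0}=Z^TG^2y$. Then $\|v\|^2=J+O_\prec(\sqrt n)$ and $\sup_S\|\partial_s^2\hat\xi_s\|\prec\sqrt n$. Consequently,
$$\|\hat\xi_{\hat s}-\hat\xi_0\|^2=JU^2+O_\prec(n^{-1/2}).$$
Now $J\ge u^{-3}\operatorname{tr}K\ge u^{-4}\Omega$, and both variances are at least $2/n$. Taking expectations proves the two formulas.

**The lower bound.** We adapt the van Trees argument [15]. For $|s|\le n^{-1/4}$, let $p_s$ be the density of $y$ under the hyperparameters $(\tau_0^2e^s,e^{-(1-m)s})$. The posterior mean is then $\tau_0\hat\xi_s$. The score is $O_\prec(\sqrt n)$, and its variance is
$$\tfrac12\|G_s-mI\|_F^2\sim\tfrac12\|A\|_F^2.$$
Give $s$ the density $q(s)=n^{1/4}\cos^2(\pi n^{1/4}s/2)$ on this interval. Its Fisher information is $\pi^2\sqrt n$.

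For any estimator $\tau_0\tilde\xi$ of finite average regret, integration by parts in $s$ gives
$$E\big[(\tilde\xi-\hat\xi_s)^Tv\;\partial_s\log(qp_s)\big]=E\big[v^T\partial_s\hat\xi_s\big].$$
Under $p_s$, both $\|v\|^2$ and $v^T\partial_s\hat\xi_s$ equal $J+O_\prec(n^{3/4})$. By Cauchy–Schwarz,
$$E\|\tilde\xi-\hat\xi_s\|^2\ge(1-o(1))\frac{J^2}{J\|A\|_F^2/2}.$$
The worst-case regret is at least the average regret, which proves the claim. ∎

## C Proof of Theorem 4.1

**Lemma C.1.** *Suppose that $\|K\|=O(1)$, that the spectral law of $K$ converges to a nondegenerate law, and that*
$$\sum_i\big((G^k)_{ii}-\operatorname{tr}G^k/n\big)^2=o(n)\qquad(k=1,2).$$
*Let $\mathcal C(s,s')=\lim\operatorname{tr}(G_sG_{s'})/(nm_sm_{s'})$. Then the designs are regular, and*
$$\varrho\to\frac{(\mathcal C-1)\,\partial_s\partial_{s'}\mathcal C}{(\partial_s\mathcal C)^2}\bigg|_{s=s'=0}.\tag{10}$$

*Proof.* By (7), $\Omega\ge\sum_iv_i=\|A\|_F^2-o(n)$, which gives regularity. Put $\mu=\operatorname{tr}G^2/n$. By (4), $N$ is within $o(\sqrt n)$ in Frobenius norm of $2m^{-2}(G-\mu I/m)$. So $B$ is equally close to
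$$B^\circ=2m^{-2}G(G-\mu I/m)=(2/m)\,\partial_s(G_s/m_s)|_{s=0},$$
while $A=m(G/m-I)$. Substituting these into $\varrho$ gives (10). Indeed, all normalized traces involved converge, being spectral averages of bounded continuous functions. The denominator is positive by the strict Cauchy–Schwarz inequality. ∎

The right side of (10) is unchanged by a smooth reparametrization of $s$ with nonzero derivative.

**Diagonal entries.** For the designs of Section 4.1, the standard sub-Gaussian norm bound shows that $\|K\|$ has bounded moments and is overwhelmingly $O(1)$. Let $R_s=(I+e^sZ^TZ)^{-1}$, and let $R_s^{[i]}$ omit the row $x_i$. For complex $s$ within distance one of $S$, the Schur formula and (9) give
$$1/(G_s)_{ii}=1+e^s\tau_0^2x_i^TR_s^{[i]}x_i=1+e^s\tau_0^2\operatorname{tr}(\Sigma R_s)+O_\prec(n^{-1/2}).$$
Here we used that $R_s-R_s^{[i]}$ has rank at most one and norm at most two. The left side and the leading term both have real part at least one, so we may take reciprocals. Cauchy's formula extends the estimate to derivatives in $s$, which span the powers of $G_s$. Thus, for each fixed $k$,
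$$(G_s^k)_{ii}-\operatorname{tr}G_s^k/n\prec n^{-1/2}.\tag{11}$$

**The limit.** By the Marchenko–Pastur theorem in the form of [16], the spectral law of $K$ converges, and $m_s\to e^{-s}/\kappa_s$, where
$$e^{-s}=\kappa_s(1-\langle a_s\rangle),\qquad a_s(t)=t/(t+\kappa_s).$$
The resolvent identity then yields
$$\mathcal C(s,s')=\frac{\kappa_s-\kappa_{s'}}{e^{-s}-e^{-s'}}=\frac1{1-\langle a_sa_{s'}\rangle}.$$
In particular $\mathcal C(0,0)>1$, so the limiting law is nondegenerate.

Use $-\log\kappa_s$ as the parameter, so that $a$ has derivative $d=a(1-a)$. At the origin,
$$\mathcal C-1=\frac\delta{1-\delta},\qquad \partial\mathcal C=\frac{\langle ad\rangle}{(1-\delta)^2},\qquad \partial\partial'\mathcal C=\frac{\langle d^2\rangle}{(1-\delta)^2}+\frac{2\langle ad\rangle^2}{(1-\delta)^3}.$$
Hence (10) equals $(1-\delta)\Lambda+2\delta$. If $\Sigma=I$, then $H$ is a point mass, $\Lambda=1$ and $\mathrm{df}/n\to\gamma a$. Therefore $\delta=\gamma a^2=\lim\mathrm{df}^2/(np)$.

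**The supremum.** We have $\Lambda=EY^2/(EY)^2$ for $Y=1-a$ under the law proportional to $a^2dH$. The variable $Y$ varies by a factor of at most $r$, so Kantorovich's inequality gives $\Lambda\le(1+r)^2/(4r)$. This proves the upper bound.

The value $2$ is approached with $\Sigma=I$, $\gamma=1$ and growing signal. To approach the other value, put masses $1/(1+r)$ and $r/(1+r)$ at $t$ and $rt$. Then let $\gamma\to0$, followed by $t\to\infty$. ∎

## D Proof of Theorem 4.2

**Balanced designs.** Put $t=\tau_0^2$ and $q=(b-1)(c-1)$. Since $\|K\|\le tbc$, resolvents of $K$ are uniformly approximated by polynomials in $K$. The diagonal entries of a fixed polynomial agree with those on the infinite biregular tree for all but $o(n)$ rows. It therefore suffices to evaluate Lemma C.1 on the tree, whose resolvent is classical [17].

Call two rows adjacent if they share a column. There are $c(b-1)q^{k-1}$ rows at distance $k\ge1$ from row $i$. Each has one neighbour at distance $k-1$, $b-2$ at distance $k$, and $q$ at distance $k+1$.

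The root $\rho$ satisfies $(b-1)\rho<1$ and $(c-1)\rho<1$, so $j\mapsto(-\rho)^{\operatorname{dist}(i,j)}$ is square summable. The equation defining $\rho$ says that $I+K$ annihilates this function away from $i$. Evaluating at $i$ gives
$$G_{ij}=m(-\rho)^{\operatorname{dist}(i,j)},\qquad \frac1m=1+tc(1-(b-1)\rho)=\frac{1+\rho}{1-(c-1)\rho}.$$
It follows that
$$\mathcal C-1=c(b-1)\sum_{k\ge1}q^{k-1}(\rho_s\rho_{s'})^k>0.$$
With $\log\rho_s$ as the parameter and $z=q\rho^2$, expression (10) becomes
$$\frac{\sum_kz^{k-1}\sum_kk^2z^{k-1}}{(\sum_kkz^{k-1})^2}=1+z.$$
Finally, $\mathrm{df}/n\to c\rho/(1+\rho)\in((c-1)\rho,1)$ and $\mathrm{df}/p\to b\rho/(1+\rho)\in((b-1)\rho,1)$. These give the stated inequalities.

**Bernoulli designs.** With probability tending to one, all row and column sums are at most $\log n$, so $\|K\|\le t\log^2n$. In this sparse random graph, counts of fixed connected subgraphs and of fixed isolated components have variance $O(n)$. Computing their means gives the following facts.

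- The ratio $\Omega/n$ tends to $t^2\alpha c^2$, and $\sum_i(1+K_{ii})^5\|k_i\|^2\le C\alpha n$.
- The fraction of zero rows tends to $e^{-c}$.
- The fraction of rows whose only one lies in an otherwise empty column tends to $ce^{-c-\alpha c}$.
- The number of components consisting of one column and two rows, divided by $n$, tends to $\tfrac12\alpha c^2e^{-2c-\alpha c}$.

The first fact gives regularity. With (6) and (8), it also bounds $\operatorname{tr}AB$ and $\|B\|_F^2$ above by $C\alpha n$.

By the next two facts, $G$ has eigenvalues $1$ and $1/(1+t)$, each with multiplicity at least $n/C$. After enlarging $C$, we obtain $n/C\le\|A\|_F^2\le n$.

Each component in the last fact contributes a fixed nonzero block to $B$, and a fixed positive amount to the sum of nonnegative terms in (6). So $\operatorname{tr}AB$ and $\|B\|_F^2$ are also at least $\alpha n/C$. Hence $\varrho$ is of order $1/\alpha$. ∎

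## E Proof of Theorem 5.1

Now $X$ is random, and $\xi=\beta/\tau_0$ is deterministic with $\|\xi\|^2=p$. The risk of $\hat\beta_{\hat s}$ is $1+\tau_0^2EL(\hat s)$, where $L(s)=\|\hat\xi_s-\xi\|^2$.

Conditioning on row $i$ shows that $\|k_i\|^2=\tau_0^4np+O_\prec(n^{-1/2})$. Hence $\mathcal E=\{\|K\|\le C,\ \Omega\ge n/C\}$ is overwhelming for large $C$. Quantities divided by $h$ are set to zero outside $\mathcal E$. Both $\mathcal E$ and the law of $X$ are invariant under permutations and sign changes of columns.

Put $t=\lim n\tau_0^2=\theta/\gamma$. In limiting expressions we regard
$$\psi=a_s(t),\qquad \phi=\gamma\psi,\qquad w=1-\psi,\qquad m=1-\phi,\qquad \delta=\phi\psi$$
as functions of $s$. Appendix C gives
$$e^st=\frac\psi{mw},\qquad \dot\psi=\frac{\psi mw}{1-\delta},\qquad \frac{\operatorname{tr}R_s}p\to w,\qquad \frac{\|A\|_F^2}n\to\frac{m^2\delta}{1-\delta}.\tag{12}$$

### E.1 Resolvent entries

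Let $z_j$ be the columns of $Z$, and let superscripts in parentheses denote deleted columns. The Schur formulas are
$$1/(R_s)_{jj}=1+e^sz_j^TG_s^{(j)}z_j,\qquad (R_s)_{jk}=-e^s(R_s)_{jj}(R_s^{(j)})_{kk}\,z_j^TG_s^{(jk)}z_k.$$
For a $p\times p$ matrix $T$, write $\bar T=T-(\operatorname{tr}T/p)I$. The argument for (11) shows that
$$\text{all entries of }\overline{R_s^k}\text{ are }O_\prec(n^{-1/2})\text{ for each fixed }k.\tag{13}$$
For complex $s$ near zero, they are $O(n^{-1/2})$ in every $L^q$.

We also need the kurtosis term in their covariance. Such terms are known from [18], and we derive the form required here. Put $Q_j=z_j^TG_s^{(j)}z_j-\tau_0^2\operatorname{tr}G_s^{(j)}$ and $\tilde w=(1+e^s\tau_0^2\operatorname{tr}G_s)^{-1}$, which converges to $w$. Then
$$(R_s)_{jj}=\tilde w-e^s\tilde w^2Q_j+O_\prec(1/n).$$
By (9), using $G_s^{(12)}$ in $Q_1$ and $Q_2$ changes each by $O(1/n)$ in $L^2$. It also makes them conditionally independent and centred. Thus $EQ_1Q_2=O(n^{-3/2})$, and the average of the $Q_j$ is $o(n^{-1/2})$ in $L^2$. Up to errors of that size,
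$$(\bar R_s)_{11}=-e^sw^2\big(z_1^TG_s^{(12)}z_1-\tau_0^2\operatorname{tr}G_s^{(12)}\big),\qquad (R_s)_{12}=-e^sw^2z_1^TG_s^{(12)}z_2.$$

For deterministic symmetric $T$ and $T'$,
$$\operatorname{Cov}(z_1^TTz_1,z_1^TT'z_1)-2E[z_1^TTz_2\,z_1^TT'z_2]=k_4\tau_0^4\sum_iT_{ii}T'_{ii}.$$
With (11) and (12), this gives
$$nE\big[(\bar R_s)_{11}(\bar R_{s'})_{11}-2(R_s)_{12}(R_{s'})_{12}\big]\to k_4(\psi w)_s(\psi w)_{s'}.$$
The left side is holomorphic and uniformly bounded near the origin, so its derivatives converge by Vitali's theorem.

Define a linear functional on polynomials in $R_s$ by $\mathcal L(I)=0$ and $\mathcal L(\partial_s^kR_s)=\partial_s^k(\psi w)$. We have shown that every polynomial $T$ in $R$ satisfies
$$nE\big[\bar T_{11}^2-2T_{12}^2\big]\to k_4\mathcal L(T)^2.\tag{14}$$
By the $L^4$ bounds, this also holds for bounded random coefficients that converge in probability.

### E.2 Three quadratic forms

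Consider the EM score, the GCV score and the derivative of the loss:
$$F_{\rm EM}=y^TM_s^{\rm EM}y,\qquad F_{\rm G}=\partial_s(y^TG_s^2y/m_s^2),\qquad F_L=\dot L/2,$$
where
$$L(s)=\xi^TR_s^2\xi-2e^s\xi^TZ^TG_s^2\varepsilon+e^{2s}\varepsilon^TKG_s^2\varepsilon.$$
Each equals $\omega^TT_s\omega$ for $\omega=(\xi,\varepsilon)$ and a symmetric matrix $T_s$. Its signal block $T_s^\xi$ is a polynomial in $R_s$, its noise block $T_s^\varepsilon$ is a polynomial in $G_s$, and its cross block is $Z^T$ times a polynomial in $G_s$. The coefficients are $O_\prec(1)$ and depend on $X$ only through traces of powers of $G_s$. Derivatives of $T_s$ have the same structure.

As in (5), $\operatorname{tr}T_s^\varepsilon=h(s)$ and $\operatorname{tr}T_s^\xi=-e^{-s}h(s)$. For the two new forms,
$$h_{\rm G}(s)=\frac1{nm_s^3}\sum_{i,j}g_ig_j(g_i-g_j)^2,\qquad h_L(s)=e^{2s}\operatorname{tr}(KG_s^3),$$
where the $g_i$ are the eigenvalues of $G_s$. On $\mathcal E$, all three functions $h$ are at least $n^{1-o(1)}$ on $S$ and of order $n$ at zero.

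Let $T$ be $T_s$ or $\dot T_s$. Then $\omega^TT\omega-\operatorname{tr}T\prec\sqrt n$. For the noise and cross blocks, this follows by conditioning on $X$. For the signal block, write
$$\xi^TT^\xi\xi-\operatorname{tr}T^\xi=\sum_j\xi_j^2\bar T^\xi_{jj}+\sum_{j\ne k}\xi_j\xi_kT^\xi_{jk}.$$
The first sum is controlled by (13). The second keeps its law when the $\xi_j$ receive independent random signs. Applying (9) to those signs, and then (13), bounds it by $O_\prec(\sqrt n)$.

Lemma B.1 therefore applies to all three forms. Denote their linear terms by $U_{\rm EM}$, $U_{\rm G}$ and $U_L$.

### E.3 From LOOCV to GCV

Put $\Theta_s=D_s^{-2}-m_s^{-2}I$ and $f(s)=y^TG_s\Theta_sG_sy$, so that the derivative of (2) is $F_{\rm G}+\dot f$. By (11), $\Theta_s$ and its derivatives have norm $O_\prec(n^{-1/2})$. Hence $\dot f,\ddot f\prec\sqrt n$. Lemma B.1 with $h=h_{\rm G}$ gives
$$\hat s_{\rm CV}=U_{\rm G}-\dot f(0)/h_{\rm G}(0)+O_\prec(1/n).$$

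We next show that $\|f(s)\|_{L^2}\le n^{o(1)}$, suppressing the index $s$. The first-order terms of $\operatorname{tr}\Theta$ cancel because $\sum_i(G_{ii}-m)=0$. Thus $\operatorname{tr}\Theta\prec1$, and $\operatorname{tr}(\Theta G^2)\prec1$ by (11). Since also $\|\Theta\|_F\prec1$ and $\|G\Theta GZ\xi\|\prec1$, the noise and cross terms of $f$ are $O_\prec(1)$.

For the signal term, put $Y=Z^TG\Theta GZ$. Column symmetry gives
$$E\Big(\sum_{j\ne k}\xi_j\xi_kY_{jk}\Big)^2\le2p^2EY_{12}^2\le4E\|Y\|_F^2\le n^{o(1)}.$$
For the diagonal, the Sherman–Morrison formula gives
$$Gz_j=R_{jj}G^{(j)}z_j,\qquad G=G^{(j)}-e^sR_{jj}(G^{(j)}z_j)(G^{(j)}z_j)^T.$$
The entries of $G^{(j)}z_j$ are $O_\prec(n^{-1/2})$, so $\|\Theta-\Theta^{(j)}\|\prec1/n$. By (9),
$$Y_{jj}=R_{jj}^2\,\tau_0^2\operatorname{tr}\big(\Theta^{(j)}(G^{(j)})^2\big)+O_\prec(1/n)\prec1/n.$$
Hence $\sum_j\xi_j^2Y_{jj}\prec1$, which proves the bound on $f$.

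A difference quotient with step $n^{-1/4}$, together with $\ddot f\prec\sqrt n$, now gives $\|\dot f(0)\|_{L^2}\le n^{1/4+o(1)}$. Therefore
$$\|\hat s_{\rm CV}-U_{\rm G}\|_{L^2}\le n^{-3/4+o(1)}.\tag{15}$$

### E.4 The risk difference

Let $s_*$ minimize $L$ on $S$. By Lemma B.1, it is overwhelmingly interior and equals $U_L+O_\prec(1/n)$. Between $s_*$ and either tuned value, $\ddot L/2=J+O_\prec(\sqrt n)$. Using (15), we obtain
$$E[L(\hat s)-L(s_*)]=E[J(U-U_L)^2]+o(1)=E(\omega^TP\omega)^2+o(1).$$
Here $U=U_{\rm EM}$ for EM, $U=U_{\rm G}$ for LOOCV, and
$$P=\sqrt J\,\big(T_0/h(0)-T_0^L/J\big).$$
Both diagonal blocks of $P$ have trace zero. By (11) and (13), the entries of $P^\xi$ and the diagonal entries of $P^\varepsilon$ are therefore $O_\prec(1/n)$.

We compare $\omega$ with an independent standard Gaussian vector $\omega^\circ$. In both cases the signal, cross and noise terms are mutually orthogonal. This follows from $E\varepsilon=0$, from $\operatorname{tr}P^\varepsilon=0$, and from the symmetry $X\mapsto-X$.

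- *Cross terms.* If $P^\times$ is the cross block, then $E[P^\times(P^\times)^T]$ is a multiple of $I$. The two second moments agree.
- *Noise terms.* The second moments differ by a constant times $\sum_iE(P^\varepsilon_{ii})^2=o(1)$.
- *Signal terms.* Column symmetry gives
$$E(\xi^TP^\xi\xi)^2=\|\xi\|_4^4\,E(P^\xi_{11})^2+(p^2-\|\xi\|_4^4)\,E\big[P^\xi_{11}P^\xi_{22}+2(P^\xi_{12})^2\big].$$
Tracelessness gives $EP^\xi_{11}P^\xi_{22}=-E(P^\xi_{11})^2/(p-1)$, which contributes $o(1)$. The Gaussian counterpart is $2p^2E(P_{12}^\xi)^2+o(1)$.

Let $j_0=\lim J/n$, and for each of the three forms define
$$\ell=-\lim\frac{\mathcal L(T_0^\xi)}{\operatorname{tr}T_0^\xi/p}.$$
By (14),
$$E(\omega^TP\omega)^2=E(\omega^{\circ T}P\omega^\circ)^2+\mathcal Kj_0(\ell-\ell_L)^2+o(1).$$

For $\omega^\circ$ the Bayesian model holds. Given $X$, the term $U$ is a function of $y$, while $U_L=-(\hat\xi_0-\xi)^Tv/J$ has conditional mean zero given $y$. The two are therefore uncorrelated.

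The conditional variance of $U_{\rm G}$ is $2\|B^\circ\|_F^2/(\operatorname{tr}AB^\circ)^2$. By Appendix C, this equals $(1+\delta+o_P(1))V_{\rm EM}$. By (12), $nV_{\rm EM}\to2(1-\delta)/(m^2\delta)$. Bounded convergence on $\mathcal E$ now yields
$$n\big(\operatorname{Risk}({\rm CV})-\operatorname{Risk}({\rm EM})\big)\to tj_0\Big[\frac{2(1-\delta)}{m^2}+\mathcal K\big((\ell_{\rm G}-\ell_L)^2-(\ell_{\rm EM}-\ell_L)^2\big)\Big].\tag{16}$$

### E.5 The constants

Put $\Gamma=w^2/(1-\delta)$. By (12), $\Gamma=w-\dot\psi$ and $d\Gamma/d\psi=-2wm/(1-\delta)^2$. The required values are as follows.

| Matrix | Limit of trace$/p$ | $\mathcal L$ |
|---|---|---|
| $Z^TG_s^2Z/m_s^2=-e^{-s}\dot R_s/m_s^2$ | $t\Gamma$ | $-t(2w-1)\Gamma$ |
| $R_s^2=R_s+\dot R_s$ | $\Gamma$ | $w^2-(2w-1)\Gamma$ |
| $Z^TM^{\rm EM}Z=-\dot R+mR-mI$ | $-\dot\psi\,\psi m/w$ | $\dot\psi(2\psi-\delta)$ |

The signal block of $F_{\rm G}$ is the derivative of the first matrix, and that of $F_L$ is half the derivative of the second. Hence
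$$\ell_{\rm G}=2w-1+\frac{w(1-\delta)}m,\qquad \ell_L=\ell_{\rm G}-\frac{(1-\delta)^2}m,\qquad \ell_{\rm EM}=\frac{w(2-\phi)}m=\ell_{\rm G}+\frac{\psi(1-\delta)}m.$$
Also $j_0=-\gamma\dot\Gamma/2$, so $tj_0=\delta wm/(1-\delta)^3$. Substitution into (16) gives the stated limit.

Finally, $0<\psi(1-\delta)(2-2\delta+\psi)<3$, and this expression tends to $3$ as $\gamma\to0$ with $\theta$ fixed. The limit is therefore positive for all $\gamma$ and $\theta$ exactly when $\mathcal K\le2/3$. ∎
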